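# Limit theory for the super-simulation algorithm of in-sample density forecasting

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a multiplicative density observed on part of the unit square, Lee, Mammen, Nielsen and Park (2018) proposed a simulation algorithm and a deterministic counterpart. They stated a central limit theorem for a solution of the associated fixed-point equation. We prove central limit theorems for the iterates themselves, started from the naive marginal estimators. We assume positive, smooth components and a connected support with continuously varying sections, each point of which lies on at least one long section. This includes the untrimmed run-off triangle. The results hold at regular interior points, for the forecast density and, up to scale, for the components. The simulation algorithm, run with a reflected kernel estimator, has rate $n^{2/5}$ even with one simulated sample per step. Its limit law differs from that of the deterministic algorithm, however many samples are simulated. With smooth observed marginals, the deterministic algorithm attains the previously stated limit law, suitably normalised, after a number of steps of order $n^{2/5}$.

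## 1. Introduction

In-sample forecasting, in the sense of Mammen et al. (2015) and Lee et al. (2015), uses the structure of a function to carry an estimate from a region with data to a region without. The basic example is the continuous chain-ladder model. An onset time and a delay are independent, with densities $f_1$ and $f_2$ on $[0,1]$. The pair is recorded only if it falls in a known Borel set $\mathcal I\subset[0,1]^2$. We thus observe $n$ independent pairs $(X_i,Y_i)$ with density
$$\pi(x,y)=A^{-1}f_1(x)f_2(y)1_{\mathcal I}(x,y),\qquad A=\int_{\mathcal I}f_1f_2 .$$
In claims reserving $\mathcal I$ is the triangle $\{x+y\le1\}$. Forecasts are computed from the *forecast density* $f_1(x)f_2(y)/A$ outside $\mathcal I$.

Mammen et al. (2015) studied the triangle. Lee et al. (2015, Theorem 4) proved asymptotic normality for general supports, after removing the parts of $\mathcal I$ with short sections. Hiabu et al. (2016) treated the triangle with different estimators, based on time reversal.

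The closest work is Lee et al. (2018), henceforth LMNP. They keep the whole support and propose to simulate the missing data, re-estimate the two densities, and repeat. They also derive a deterministic iteration, which they regard as essentially equivalent. Their main result, Theorem 5.3, gives a normal limit for a fixed point of the deterministic iteration. It does not say that either algorithm reaches such a point, and it does not account for simulation. Moreover, on the triangle there is, with probability tending to one, no continuous fixed point with positive mass on $\mathcal I$; see Section 2.

This paper replaces the theorem on fixed points by theorems on the output of the two algorithms. Under the conditions of Section 3, which cover the triangle without trimming, we show the following for the forecast density at regular points.

- The simulation algorithm with a reflected kernel estimator is asymptotically normal at rate $n^{2/5}$ for every number $L\ge1$ of simulated samples per step. The variance is explicit. On the triangle, the number of steps may be anything of larger order than $n^{2/15}\log n$ and at most $\exp\{o(n^{2/5})\}$.
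- The two algorithms are not equivalent to first order, even for $L=\infty$.
- The deterministic algorithm, stopped after order $n^{2/5}$ steps, has the limit law of LMNP's Theorem 5.3 up to normalisation, provided the observed marginals are twice continuously differentiable. If no section of $\mathcal I$ is null, the algorithm also converges, and we recover their theorem.

Section 2 describes the algorithms and related work. Section 3 states the results, and Section 4 concludes. The proofs are in the Appendix.

## 2. Redistribution of mass with and without simulation

Let $I_2(x)=\{y:(x,y)\in\mathcal I\}$ and $I_1(y)=\{x:(x,y)\in\mathcal I\}$. For a pair $p=(p_1,p_2)$ of functions integrating to one, put
$$A[p]=\int_{\mathcal I}p_1p_2,\qquad W_1[p](x)=\int_{I_2(x)}p_2,\qquad W_2[p](y)=\int_{I_1(y)}p_1 .$$
Then $w_j=W_j[f]$ is the probability of being observed given the $j$th coordinate, and the marginals of $\pi$ are $g_j=f_jw_j/A$. The true pair $f$ is a fixed point of
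$$M_j(p)=A[p]\,g_j+(1-W_j[p])\,p_j,\qquad j=1,2.$$
In both algorithms we write $A_k=A[\hat f^{[k]}]$.

**Algorithm D.** Let $\hat g_j$ be estimators of $g_j$ that integrate to one. Put $\hat f^{[0]}=\hat g$ and
$$\hat f_j^{[k+1]}=A_k\,\hat g_j+(1-W_j[\hat f^{[k]}])\,\hat f_j^{[k]} .\tag{2.1}$$

This is iteration (4.5) of LMNP. A fixed point satisfies $W_j[\hat f]\hat f_j=A[\hat f]\hat g_j$. If $A[\hat f]\neq0$, this forces $\int\hat g_j=1$, which is why we normalise $\hat g_j$.

On the triangle, a continuous fixed point also satisfies $A[\hat f]\hat g_1(1)=0$. The local linear estimator has $\hat g_1(1)\ne0$ with probability tending to one, so a continuous fixed point with $A[\hat f]>0$ typically does not exist. Similarly, the derivative in LMNP's Theorem 5.1 is not onto if some section is null, since every function in its range vanishes there.

The simulation algorithm needs estimates from which one can sample, and local linear estimates may be negative. We use the reflection estimator (Schuster, 1985), which agrees with the local linear estimator on $[h_j,1-h_j]$. Let $K$ be a symmetric Lipschitz probability density supported on $[-1,1]$. Put $K_h=K(\cdot/h)/h$, $\mu_2=\int u^2K(u)\,du$ and
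$$S_j(u,v)=K_{h_j}(u-v)+K_{h_j}(u+v)+K_{h_j}(2-u-v).$$
The estimator based on $V_1,\dots,V_N$ is $N^{-1}\sum_iS_j(\cdot,V_i)$.

**Algorithm S.** Let $\hat f^{[0]}=\hat g$ be the reflection estimators based on $\{X_i\}$ and $\{Y_i\}$. For $k=0,1,\dots$:

1. Draw $n_k=\lfloor n(1-A_k)/A_k\rfloor$ independent points from $\hat f_1^{[k]}\hat f_2^{[k]}$ conditioned on $[0,1]^2\setminus\mathcal I$.
2. Pool them with the original $n$ observations and compute the two marginal reflection estimators.
3. Carry out steps 1 and 2 independently $L$ times, and let $\hat f^{[k+1]}$ be the average.

For $L=\infty$ the average is replaced by its conditional expectation. The event that some $A_k$ vanishes will be negligible.

The map $M$ is an EM step for truncated data (Dempster et al., 1977). Algorithm S therefore combines stochastic EM (Celeux and Diebolt, 1985) with smoothed EM (Silverman et al., 1990). Groß and Rendtel (2016) used such a combination for heaped data. For parametric models, Nielsen (2000) showed that simulation adds an autoregressive Gaussian term to the limit law, and the second term in (3.4) below is a nonparametric analogue. Crucinio et al. (2023) analysed a particle version of smoothed EM at a fixed iteration. Yan et al. (2018) studied related kernel estimators in other incomplete data models. We know of no earlier limit law for Algorithm S.

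## 3. Asymptotic theory

We make the following assumptions, where mes denotes Lebesgue measure.

**(A1)** The densities $f_j$ are continuous and positive on $[0,1]$.

**(A2)** The maps $x\mapsto1_{I_2(x)}$ and $y\mapsto1_{I_1(y)}$ are continuous into $L^1[0,1]$. If $\eta_1(x)=\eta_2(y)$ almost everywhere on $\mathcal I$, then $\eta_1$ and $\eta_2$ are almost everywhere constant on $[0,1]$.

**(A3)** $\max\{\operatorname{mes}I_2(x),\operatorname{mes}I_1(y)\}$ is bounded away from zero on $\mathcal I$.

The second part of (A2) is what we mean by a connected support. It implies $w_j>0$ almost everywhere. It follows from the first part if $w_1,w_2>0$ on $(0,1)$, because each indicator $1\{\eta_1\le t\}$ then has a continuous version. In particular, (A2) and (A3) hold whenever the sections are continuous and none is null.

One further condition is used only to evaluate the bias of Algorithm S.

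**(A4)** $w_1,w_2>0$ on $(0,1)$. If $w_1(u)=0$ for $u\in\{0,1\}$, there is $v\in\{0,1\}$ such that $(x_n,y_n)\in\mathcal I$ and $x_n\to u$ imply $y_n\to v$. The same holds with the coordinates exchanged.

Call $x\in(0,1)$ *regular* if $w_1(x)>0$ and $w_2$ is bounded away from zero on $I_2(x')$, uniformly for $x'$ near $x$. Regular values of $y$ are defined symmetrically. Under (A4) every point of $(0,1)$ is regular. Conditions (A2)–(A4) hold for the triangle, for the parallelogram of LMNP's mortality data, and for the cusps $\{y\le(1-x)^a\}$, $a>0$.

Below, $E$, Var and Cov refer to a generic $(X,Y)\sim\pi$, with all functions held fixed. In a pair $\varphi=(\varphi_1,\varphi_2)$ the entries are evaluated at $X$ and $Y$, and the pair is *centred* if $E\varphi_1=E\varphi_2=0$. Let
$$\Pi\varphi=\big(E[\varphi_2\mid X=\cdot\,],\ E[\varphi_1\mid Y=\cdot\,]\big),$$
with the value zero where $w_j=0$. Our first theorem gives invertibility in the presence of null sections, and convergence of the population iteration.

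**Theorem 3.1.** *Assume (A1)–(A3).*

*(i) For every bounded centred $\rho$ there is a bounded centred $\psi$, unique up to null sets, with $\psi+\Pi\psi=\rho$. Moreover $\|\psi\|_\infty\le C\|\rho\|_\infty$.*

*(ii) $M^k(g)\to f$ in $L^2$ as $k\to\infty$.*

For regular $x$, the pair $\rho^x=\big(0,\ \pi(x,\cdot)/\{g_1(x)g_2\}-1\big)$, with $0/0=0$, is bounded and centred. It satisfies $(\Pi\varphi)_1(x)=E\rho^x_2\varphi_2$ for centred $\varphi$. Let $\psi^x$ be the corresponding solution in Theorem 3.1. For a pair $\gamma$ of functions, or of signed measures with a density $\gamma_1(\cdot)$ near $x$, put
$$B_1\gamma(x)=\frac{\gamma_1(x)}{g_1(x)}-\sum_{j=1}^2\int\psi_j^x\,d\gamma_j .$$
Define $B_2\gamma(y)$ symmetrically.

We separate the scale of an estimate $p$ from its shape by writing $s_j=E(p_j/f_j)$ and $\theta_j=p_j/(s_jf_j)-1$. Then $\theta$ is centred, and
$$A[p]=As_1s_2(1+E\theta_1\theta_2),\qquad W_1[p]=s_2w_1\{1+(\Pi\theta)_1\}.\tag{3.1}$$
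The scale factors cancel in the forecast density:
$$\frac{p_1(x)p_2(y)}{A[p]}=\frac{f_1(x)f_2(y)}{A}\cdot\frac{\{1+\theta_1(x)\}\{1+\theta_2(y)\}}{1+E\theta_1\theta_2}.\tag{3.2}$$
We write $\hat s_j$ and $\hat\theta_j$ when $p=\hat f=\hat f^{[k_n]}$, where $k_n$ is a non-random number of steps. Throughout, $u_1$ and $u_2$ are fixed regular values of $x$ and $y$.

The next theorem linearises Algorithm D for general preliminary estimators.

**Theorem 3.2.** *Assume (A1)–(A3) and let $\varepsilon_n\to0$. Suppose that $\hat g_j-g_j=r_j+r_j'$ with $\int r_j^2/g_j=o_p(\varepsilon_n)$ and $\|r_j'\|_2=o_p(\varepsilon_n)$, and that $\hat g_j(u_j)-g_j(u_j)=O_p(\varepsilon_n^{1/2})$. If $k_n\asymp1/\varepsilon_n$, then Algorithm D satisfies $\hat s_j\to1$ in probability, $E\hat\theta_j^2=o_p(\varepsilon_n)$, and*
$$\hat\theta_j(u_j)=B_j(\hat g-g)(u_j)+o_p(\varepsilon_n).$$
*If $w_1,w_2>0$ on $[0,1]$, then with probability tending to one the iterates converge to a fixed point of (2.1). The conclusions then hold whenever $k_n/\log(1/\varepsilon_n)\to\infty$, including $k_n=\infty$.*

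**Theorem 3.3.** *Assume (A1)–(A3), $g_j\in C^2[0,1]$ and $n^{1/5}h_j\to c_j\in(0,\infty)$. Let $\hat g_j$ be the local linear estimator divided by its integral, and run Algorithm D for $k_n\asymp n^{2/5}$ steps. Then $n^{2/5}\hat\theta_j(u_j)$, $j=1,2$, converge jointly to independent normal variables with means $\beta_j(u_j)$ and variances $\|K\|_2^2/\{c_jg_j(u_j)\}$, where*
$$\beta_j=B_j\gamma^D,\qquad\gamma_j^D=\tfrac12c_j^2\mu_2\Big(g_j''-g_j\int g_j''\Big).$$
*If $w_1,w_2>0$ on $[0,1]$, any $k_n\le\infty$ with $k_n/\log n\to\infty$ may be used. The conclusion then also holds for $n^{2/5}\{\hat f_j(u_j)/f_j(u_j)-1\}$, with means $\beta_j(u_j)-\int\beta_jf_j$.*

The last assertion is LMNP's Theorem 5.3, with the bias adjusted for the normalisation of $\hat g_j$. On the triangle, $g_j\in C^2$ whenever $f_1,f_2\in C^2$.

We turn to Algorithm S. The number of steps it needs is controlled by
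$$m(t)=\sum_j\operatorname{mes}\{w_j<t\},\qquad\tau_n=\inf_{0<t\le1}\big\{t^{-1}+n^{2/5}m(t)^2\big\}.$$
Under (A1) and (A2), $\tau_n=o(n^{2/5})$. If no section is null, $\tau_n$ is bounded. For the triangle and the parallelogram, $\tau_n\asymp n^{2/15}$. For $0<w\le1$ define
$$K_{[w]}=w\sum_{i\ge1}(1-w)^{i-1}K^{*i},$$
where $K^{*i}$ is the $i$-fold convolution of $K$. The following is our main result.

**Theorem 3.4.** *Assume (A1)–(A3), $f_j\in C^2[0,1]$ and $n^{1/5}h_j\to c_j\in(0,\infty)$. Fix $L\in\{1,2,\dots,\infty\}$ and run Algorithm S for $k_n$ steps, where*
$$k_n/(\tau_n\log n)\to\infty,\qquad\log k_n=o(n^{2/5}).\tag{3.3}$$

*(i) We have $\hat s_j\to1$ in probability and $E\hat\theta_j^2=o_p(n^{-2/5})$. There are bounded non-random sequences $\beta_{n,j}$, not depending on $L$ or $k_n$, such that $n^{2/5}\hat\theta_j(u_j)-\beta_{n,j}$, $j=1,2$, converge jointly to independent centred normal variables with variances*
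$$\sigma_{j,L}^2=\frac1{c_jg_j(u_j)}\Big\{\|K_{[w]}\|_2^2+\frac wL\sum_{i\ge1}(1-w)^{2i-1}\|K^{*i}\|_2^2\Big\},\qquad w=w_j(u_j).\tag{3.4}$$

*(ii) Suppose that (A4) holds, and that $1_{\mathcal I}$ is constant near $(u_1,0)$ and constant near $(u_1,1)$ in the square. Then $\beta_{n,1}\to B_1\gamma^S(u_1)$, where*
$$\int\chi\,d\gamma_j^S=\frac{c_j^2\mu_2}{2A}\Big\{\int_0^1\chi f_j''+\chi(0+)f_j'(0)-\chi(1-)f_j'(1)\Big\}.$$
*The symmetric statement holds for $\beta_{n,2}$.*

*(iii) If $w_1,w_2>0$ on $[0,1]$, the limit in (i) also holds for $\hat f_j(u_j)/f_j(u_j)-1$ in place of $\hat\theta_j(u_j)$, with other bounded non-random centring constants.*

On the triangle, (ii) applies at every point of $(0,1)$. By (3.2), Theorems 3.3 and 3.4 give the normal limit of the relative error of the forecast density at $(u_1,u_2)$, inside or outside $\mathcal I$. The two means add, and so do the two variances.

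Repeated smoothing of the simulated data replaces $K$ by $K_{[w]}$. This kernel has second moment $\mu_2/w$, and $\|K_{[w]}\|_2<\|K\|_2$ for $w<1$. Hence Algorithms S and D have different limit laws wherever $w<1$, even when $L=\infty$.

The second term in (3.4) is the cost of simulation. Since $w\sum_i(1-w)^{2i-1}=(1-w)/(2-w)$, this cost is at most $1/(2L)$ times the variance of Algorithm D. This supports the choice $L=1$ made by LMNP.

The scale factors cannot be dispensed with in general. On $\{y\le(1-x)^a\}$ take $f_2=1$, and compare $f_1=1$ with the density proportional to $1+t^2\chi((1-x)/t)$, for a smooth bump $\chi\ge0$ on $[0,1]$. The chi-square distance between the observed laws is $O(t^{5+a})$, while the values at $x=1/2$ differ by order $t^3$. Taking $t=n^{-1/(5+a)}$ shows that, for $a>5/2$, no estimator of $f_1(1/2)$ has rate $n^{2/5}$ uniformly over a $C^2$ ball.

## 4. Concluding remarks

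Under (A1)–(A3) and the stated smoothness conditions, redistributing the unobserved mass by simulation gives pointwise forecasts at the one-dimensional rate. It needs no trimming, no consistent starting value and only one simulated sample per step.

Our conditions are not implied by those listed by LMNP. We exclude sections that jump and tips at which both sections shrink, and we work at regular points. Theorem 3.4 concerns the reflection estimator only. The numbers of steps are shown to be sufficient, and we do not claim that they are minimal.

## Appendix

The constants $c,C>0$ do not depend on $n$ or $k$. By (A1) and (A3) there is $w_0>0$ with
$$\max\{w_1(x),w_2(y)\}\ge w_0\quad\text{on }\mathcal I.\tag{A.1}$$

### A.1. Basic inequalities

For pairs of square integrable functions put $\langle\varphi,\chi\rangle=\sum_j\int\varphi_j\chi_jf_j$, with norm $\|\cdot\|$. Let $H$ be the subspace on which $\int\varphi_jf_j=0$ for both $j$. Write
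$$\varphi_+=\varphi_1(X)+\varphi_2(Y),\qquad\varphi_j^\circ=\varphi_j-E\varphi_j,\qquad\|\varphi\|_{\mathcal I}^2=A\operatorname{Var}\varphi_+ .$$
On $H$ we have $\|\varphi\|_{\mathcal I}^2\le\int_{\mathcal I}\varphi_+^2f_1f_2\le\|\varphi\|^2$. For $Z\in L^2(\pi)$ define
$$UZ=\big(w_1\{E[Z|X]-EZ\},\ w_2\{E[Z|Y]-EZ\}\big)\in H .$$
Then $\langle UZ,\varphi\rangle=A\operatorname{Cov}(Z,\varphi_+)$, and so $\|UZ\|^2\le A\operatorname{Var}Z$. For $\delta\in H$, substitution gives $M(f(1+\delta))=f(1+\Phi(\delta))$, where
$$\Phi(\delta)=\delta-U(\delta_++\delta_1\delta_2).$$

Part (a) of the next lemma is a compactness argument familiar from Breiman and Friedman (1985). Part (b) allows us to use the energy method, much as for the two-dimensional Navier–Stokes equations.

**Lemma A.1.** *(a) $\Pi$ has norm less than one on the centred pairs in $L^2(g_1)\times L^2(g_2)$. Hence $\sum_j\operatorname{Var}\varphi_j\le C\|\varphi\|_{\mathcal I}^2$.*

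*(b) For $\delta,e\in H$, $\operatorname{Var}(\delta_1e_2)\le C(\|\delta\|^2\|e\|_{\mathcal I}^2+\|\delta\|_{\mathcal I}^2\|e\|^2)$.*

*(c) There is $\eta_0>0$ such that, for $\|\delta\|,\|e\|\le\eta_0$, the difference $e'=\Phi(\delta+e)-\Phi(\delta)$ has the form $e-UZ$, with*
$$\|e'\|^2\le(1+C\|\delta\|_{\mathcal I}^2)\|e\|^2-\tfrac12\|e\|_{\mathcal I}^2,\qquad\operatorname{Var}Z\le C(\|e\|_{\mathcal I}^2+\|\delta\|_{\mathcal I}^2\|e\|^2).$$
*The same holds for $e'=\Phi'(\delta)e$, without restriction on $\|e\|$.*

*Proof.* (a) By (A.1),
$$\int\frac{\pi^2}{g_1g_2}=\int_{\mathcal I}\frac{f_1f_2}{w_1w_2}\le\frac1{w_0}\int_{\mathcal I}f_1f_2\Big(\frac1{w_1}+\frac1{w_2}\Big)=\frac2{w_0}.$$
So conditional expectation is Hilbert–Schmidt and attains its norm on centred functions. Norm one would give a non-constant $\eta_1(X)=\eta_2(Y)$, contrary to (A2).

(b) Up to a constant, $\delta_1e_2=\delta_1^\circ e_2^\circ+(E\delta_1)e_2^\circ+(Ee_2)\delta_1^\circ$. Part (a) bounds the last two terms. For the first, $1_{\mathcal I}\le(w_1+w_2)/w_0$ gives
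$$w_0E(\delta_1^\circ e_2^\circ)^2\le\operatorname{Var}\delta_1\int(e_2^\circ)^2f_2+\operatorname{Var}e_2\int(\delta_1^\circ)^2f_1,$$
and (a) applies again.

(c) Take $Z=e_++\delta_1e_2+e_1\delta_2+e_1e_2$, omitting the last term for the derivative. Then
$$\|e-UZ\|^2\le\|e\|^2-2A\operatorname{Cov}(Z,e_+)+A\operatorname{Var}Z=\|e\|^2-\|e\|_{\mathcal I}^2+A\operatorname{Var}(Z-e_+).$$
Apply (b) and take $\eta_0$ small. ∎

### A.2. Proof of Theorem 3.1

(i) If $w_1(x)\ge w_0$, splitting the section according to whether $w_2<t$ gives
$$|(\Pi\varphi)_1(x)|\le Cm(t)\|\varphi\|_\infty+Ct^{-1}E|\varphi_2| .$$
The same holds for the other coordinate. Fix $t$ with $Cm(t)\le1/2$. If $w_1(x)<w_0$, then $(\Pi^2\varphi)_1(x)$ averages $(\Pi\varphi)_2$ over points with $w_2\ge w_0$. Since $\Pi$ increases neither the supremum norm nor the $L^1(g)$ norm, we get
$$\|\Pi^2\varphi\|_\infty\le\tfrac12\|\varphi\|_\infty+C\sum_jE|\varphi_j|.$$
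With Lemma A.1(a), this shows that $\|\Pi^i\rho\|_\infty$ decays geometrically. Take $\psi=\sum_{i\ge0}(-\Pi)^i\rho$. Uniqueness follows from Lemma A.1(a).

(ii) We use the ascent property of EM and an entropy inequality of the kind found in Csiszár and Tusnády (1984) and Kunstner et al. (2021). Let $p=p^k=M^k(g)$, which is a pair of bounded densities, and $p'=M(p)$. Put $\pi[p]=p_1p_21_{\mathcal I}/A[p]$ and
$$V(p)=\sum_j\mathrm{KL}(p_j\|f_j),\qquad\ell(p)=\mathrm{KL}(\pi\|\pi[p]).$$
The density $P=A[p]\pi+p_1p_21_{\mathcal I^c}$ has marginals $p'$. Superadditivity of entropy relative to a product measure gives
$$V(p')\le\mathrm{KL}(P\|f_1f_2)=V(p)-A[p]\,\mathrm{KL}(\pi[p]\|\pi).\tag{A.2}$$
Thus the $p_j^k$ are uniformly integrable. Using $\log t\le t-1$ twice, we also have
$$0\le\int P\log\frac{p_1'p_2'}{p_1p_2}\le A[p]\Big\{\ell(p)-\ell(p')+\log\frac{A[p']}{A[p]}\Big\}+A[p]-A[p']\le A[p]\{\ell(p)-\ell(p')\}.$$
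Hence $\ell(p^k)\le\ell(g)$, which is finite because $E|\log w_j|<\infty$.

We claim that $A[p^k]$ is bounded away from zero. Put $l_j=\log(p_j^k/f_j)$, $\alpha=\log(A[p^k]/A)$ and $Z=l_1+l_2-\alpha$. Since $Ee^Z=1$ and $EZ\ge-\ell(g)$, the expectation $E|Z|$ is bounded. Suppose that $\alpha\to-\infty$ along a subsequence. Let $\eta_1$ and $\eta_2$ be $l_1/\alpha$ and $1-l_2/\alpha$, truncated to $[0,1]$. Then $E(\eta_1-\eta_2)^2\to0$, so $\operatorname{Var}\eta_j\to0$ by Lemma A.1(a).

The set $\{p_j^k\ge f_j/2\}$ has $p_j^k$-mass at least $1/2$. By uniform integrability, and since $g_j>0$ almost everywhere, its $g_j$-mass is bounded below. On these two sets $\eta_1\to0$ and $\eta_2\to1$ uniformly. Therefore $E\eta_1\to0$ and $E\eta_2\to1$, a contradiction.

Now (A.2) gives $\pi[p^k]\to\pi$ in $L^1$. Every weak $L^1$ limit point $p$ of $p^k$ thus has $p_1p_2$ equal to a positive multiple of $f_1f_2$ on $\mathcal I$. By (A2), $p=f$. Consequently $A[p^k]\to A$ and $W_j[p^k]\to w_j$. The latter convergence is uniform, because (A2) and uniform integrability give equicontinuity.

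With $\delta^k=p^k/f-1$,
$$\delta_j^{k+1}=(1-W_j[p^k])\delta_j^k+w_jA[p^k]/A-W_j[p^k].$$
Hence $\delta_j^k\to0$ uniformly on $\{w_j\ge w_0\}$. By (A.1), it follows that $W_j[p^k]=w_j\{1+o(1)\}$ uniformly on $[0,1]$. Therefore
$$|\delta_j^{k+1}|\le(1-W_j[p^k])|\delta_j^k|+o(1)W_j[p^k].$$
So $\delta_j^k$ is uniformly bounded and tends to zero where $w_j>0$. Dominated convergence completes the proof. ∎

### A.3. Proof of Theorem 3.2

Write $\varepsilon=\varepsilon_n$, $\zeta=(\hat g-g)/f$, $\delta^k=\hat f^{[k]}/f-1$ and $\Delta^k=\delta^{k+1}-\delta^k$. Then
$$\delta^{k+1}=\Phi(\delta^k)+A_k\zeta,\qquad\Delta^k=A_k\zeta-U\{(1+\delta_1^k)(1+\delta_2^k)\}.\tag{A.3}$$
Since $\langle\zeta,\varphi\rangle=\sum_j\int(\hat g_j-g_j)\varphi_j^\circ$, there are constants $a_n\downarrow0$ such that, with probability tending to one,
$$|\langle\zeta,\varphi\rangle|\le a_n\big(\varepsilon^{1/2}\|\varphi\|_{\mathcal I}+\varepsilon\|\varphi\|\big)\quad\text{for all }\varphi\in H.\tag{A.4}$$
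In particular $\|\zeta\|\le2a_n\varepsilon^{1/2}$. Fix a small $\eta>0$. By Theorem 3.1(ii) and continuity, there is a fixed $k_0$ with $\|\delta^{k_0}\|\le\eta$ with probability tending to one. We work on these events.

Put $b_k=\|\delta^k\|_{\mathcal I}^2+a_n\varepsilon$. While the iterates have norm at most $\eta_0/2$, we have $|A_{k+1}-A_k|\le C\|\Delta^k\|$. Lemma A.1(c), (A.3) and (A.4) then give
$$\|\delta^{k+1}\|^2\le\|\delta^k\|^2-\tfrac14\|\delta^k\|_{\mathcal I}^2+Ca_n\varepsilon,\tag{A.5}$$
$$\|\Delta^{k+1}\|^2\le(1+Cb_k)\|\Delta^k\|^2-\tfrac14\|\Delta^k\|_{\mathcal I}^2.\tag{A.6}$$
Taking the inner product of the second identity in (A.3) with $\Delta^k$ gives
$$\|\Delta^k\|^2\le C\big(b_k^{1/2}\|\Delta^k\|_{\mathcal I}+a_n\varepsilon\|\Delta^k\|\big).\tag{A.7}$$
Since $k_n=O(1/\varepsilon)$, induction in (A.5) yields $\|\delta^k\|^2\le\eta^2+o(1)$ and $\sum_kb_k\le4\eta^2+o(1)$ over $k_0\le k\le k_n+1$.

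By (A.6), $x_k=\|\Delta^k\|^2/\prod_{k_0\le i<k}(1+Cb_i)$ is non-increasing, and it is comparable to $\|\Delta^k\|^2$. Let $k_n/2\le k\le k_n$. If $\|\Delta^i\|\le2Ca_n\varepsilon$ for some $i\in[k_0,k]$, then $x_k=o(\varepsilon^2)$. Otherwise (A.6) and (A.7) give $x_{i+1}\le x_i-cx_i^2/b_i$ for $k_0\le i<k$, and so
$$\frac1{x_k}\ge c\sum_{k_0\le i<k}\frac1{b_i}\ge\frac{c(k-k_0)^2}{\sum_ib_i}.$$
In both cases $\|\Delta^k\|\le\{C\eta+o(1)\}\varepsilon$. Since $\eta$ is arbitrary,
$$\max_{k_n/2\le k\le k_n}\big(\|\delta^k\|+\|\Delta^k\|/\varepsilon\big)=o_p(1).\tag{A.8}$$

If $w_1,w_2>0$ on $[0,1]$, then $\|\cdot\|_{\mathcal I}\ge c\|\cdot\|$ on $H$. For small $\eta$, (A.5) and (A.6) then hold for all $k\ge k_0$. They give $\|\delta^k\|^2\le Ce^{-c(k-k_0)}+o(\varepsilon)$ and $\|\Delta^k\|\le Ce^{-c(k-k_0)}$. This proves convergence, and (A.8) for the larger range of $k_n$. At the fixed point, the argument below applies with $\Delta=0$.

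Take $k=k_n$. By (A.8), $\hat s_j\to1$. Pair the second identity in (A.3) with $\delta^k$, and use Lemma A.1(b), (A.4) and (A.8). This gives $\|\delta^k\|_{\mathcal I}^2=o_p(\varepsilon)$, and hence $E\hat\theta_j^2=o_p(\varepsilon)$. Next pair it with a solution $\psi$ from Theorem 3.1(i). By (3.1) and the boundedness of $\psi$,
$$\sum_jE\rho_j\hat\theta_j=\operatorname{Cov}(\psi_+,\hat\theta_+)=\sum_j\int\psi_j(\hat g_j-g_j)+o_p(\varepsilon).\tag{A.9}$$

It remains to evaluate at $x=u_1$. Write $W_k=W_1[\hat f^{[k]}](x)$. For small $\eta$ we have $|1-W_k|\le1-c$ when $k_0\le k\le k_n$. By (2.1), $\delta_1^k(x)$ is then uniformly $O_p(1)$. Differencing (2.1) gives, uniformly in $k$,
$$\Delta_1^{k+1}(x)=(1-W_{k+1})\Delta_1^k(x)+O_p(1)\|\Delta^k\|.$$
Thus $\Delta_1^{k_n}(x)=o_p(\varepsilon)$ by (A.8). By (2.1) and (3.1), this means that
$$\{1+\hat\theta_1(x)\}\{1+(\Pi\hat\theta)_1(x)\}=\hat g_1(x)/g_1(x)+o_p(\varepsilon).$$
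Here $(\Pi\hat\theta)_1(x)=E\rho_2^x\hat\theta_2=o_p(\varepsilon^{1/2})$. Solving for $\hat\theta_1(x)$ and using (A.9) proves the expansion. The second coordinate is symmetric. ∎

### A.4. Proof of Theorem 3.3

From now on $\varepsilon=n^{-2/5}$. We use the standard properties of the local linear estimator. Its bias is uniformly $O(\varepsilon)$, and equals $\frac12h_j^2\mu_2g_j''+o(\varepsilon)$ on $[h_j,1-h_j]$. Its centred part has fourth moment uniformly $O(\varepsilon^4)$. The integral of the centred part against a bounded function has variance $O(1/n)$.

After normalisation, therefore, $\|\hat g_j-g_j\|_4=O_p(\varepsilon)$, and $\varepsilon^{-1}\int\chi(\hat g_j-g_j)\to\int\chi\gamma_j^D$ in probability for bounded $\chi$. By Lindeberg's theorem, the variables $\varepsilon^{-1}(\hat g_j-g_j)(u_j)$ are jointly asymptotically normal, with means $\gamma_j^D(u_j)$ and variances $g_j(u_j)\|K\|_2^2/c_j$. They are asymptotically independent because $\pi$ is bounded. Theorem 3.2 applies with $r_j=(\hat g_j-g_j)1\{g_j\ge\varepsilon^{1/2}\}$, by Hölder's inequality, and gives the limit of $\hat\theta_j(u_j)$.

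If $w_1,w_2>0$ on $[0,1]$, self-adjointness of $\Pi$ shows that $\beta$ is the centred solution of $\beta+\Pi\beta=\gamma^D/g$. Then (A.9) with $\rho=(A/w_1-1,0)$ gives
$$1/\hat s_1-1=\int\hat\theta_1f_1=\varepsilon\int\beta_1f_1+o_p(\varepsilon).$$
The same holds for $\hat s_2$, and the last assertion follows. ∎

### A.5. The smoothed population iteration

We now assume the conditions of Theorem 3.4 and take $n$ large. We write $\tau=\tau_n$ and often omit the index $j$. Note that $h^2\asymp\varepsilon$, $1/(nh)\asymp\varepsilon^2$ and $\varepsilon\tau\to0$.

The kernel $S$ is symmetric and doubly stochastic, is bounded by $C/h$, and vanishes for $|u-u'|>h$. As an operator it has eigenfunctions $\cos(\pi iu)$ and eigenvalues $\kappa(\pi ih)$, where $\kappa$ is the characteristic function of $K$. We have $\inf\kappa>-1$ and $1-\kappa(t)\asymp\min(t^2,1)$. Put
$$\mathcal E(v)=\int v(v-Sv)=\tfrac12\iint S(u,u')\{v(u)-v(u')\}^2\,du\,du' .$$
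For a fixed Lipschitz function $a$, these facts give
$$\|v-Sv\|_2^2\le2\mathcal E(v),\quad\|Sv\|_2^2\le\|v\|_2^2-c\,\mathcal E(v),\quad\mathcal E(av)\le C\{\mathcal E(v)+h^2\|v\|_2^2\}.\tag{A.10}$$
Also, for $1\le N\le1/h$,
$$\|Sv\|_\infty^2\le C\{N\|v\|_2^2+\mathcal E(v)/(Nh^2)\}.\tag{A.11}$$
To see this, split the cosine series at the frequencies $N$ and $1/h$. Apply Cauchy–Schwarz to the first two parts, and $\|Sv\|_\infty^2\le C\|v\|_2^2/h$ to the third.

On $H$ define a norm and its dual by
$$\|\varphi\|_h^2=\|\varphi\|_{\mathcal I}^2+\sum_j\mathcal E_j(\varphi_j),\qquad\|z\|_*=\sup_{\|\varphi\|_h\le1}\langle z,\varphi\rangle .$$
Put $\tilde S\varphi=S(f\varphi)/f$ and $b=(Sf-f)/f$. In the coordinates $p=f(1+\delta)$, the map $p\mapsto SM(p)$ becomes
$$\Psi(\delta)=\tilde S\Phi(\delta)+b .$$

**Lemma A.2.** *(a) On $H$, $c\|\varphi\|_h^2\le\|\varphi\|^2\le C\tau\|\varphi\|_h^2$.*

*(b) Let $\|\delta\|\le\eta_0$ and $\|\delta\|_{\mathcal I}^2\le\varepsilon$. Let $G=\Psi(\delta+e)-\Psi(\delta)$ with $\|e\|\le\eta_0$, or $G=\Psi'(\delta)e$ with any $e\in H$. Then, for all $z\in H$,*
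$$\|G-e\|_*\le C\|e\|_h,\qquad\|G+z\|^2\le\|e\|^2-c\|e\|_h^2+C\|z\|_*^2.$$

*(c) $\Psi$ has a fixed point $\delta^*$ with $\|\delta^*\|_h^2=o(\varepsilon)$, and $q=f(1+\delta^*)$ tends to $f$ uniformly.*

*Proof.* (a) The first inequality is clear. For a set $F$ of small measure $m$, (A.10) and (A.11) with $N=\min\{c/m,1/h\}$ give
$$\int_Fv^2\le2m\|Sv\|_\infty^2+4\mathcal E(v)\le\tfrac12\|v\|_2^2+C(1+m^2/h^2)\mathcal E(v).$$
Take $v=\varphi_j^\circ$ and $F=\{w_j<t\}$, where $t$ attains the infimum defining $\tau$ within a factor two. Then $m(t)\to0$, because $\varepsilon\tau\to0$. It remains to note that $\int_{F^c}v^2\le Ct^{-1}\operatorname{Var}\varphi_j$ and $\int\varphi_j^2f_j\le\int v^2f_j$.

(b) Let $\lambda=\frac12\log f$. The operator $f^{-1/2}Sf^{1/2}$ equals $S+\Gamma+O(h^2)$ in operator norm, where $\Gamma$ has kernel $S(u,u')\{\lambda(u')-\lambda(u)\}$. This $\Gamma$ is antisymmetric and has norm $O(h)$. Thus
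$$\int(Sv)(\Gamma v)=\int(Sv-v)\Gamma v\le Ch\|v\|_2\,\mathcal E(v)^{1/2}.$$
With $v=f^{1/2}\varphi$, (A.10) now gives
$$\|\tilde S\varphi\|^2\le(1+C\varepsilon)\|\varphi\|^2-c\sum_j\mathcal E_j(\varphi_j).$$
Apply this to $e'=e-UZ$ from Lemma A.1(c), noting that $G=\tilde Se'$ and $\mathcal E_j(e_j)\le2\mathcal E_j(e_j')+C\operatorname{Var}Z$. We obtain
$$\|G\|^2\le(1+C\varepsilon)\|e\|^2-c\|e\|_h^2.$$
By (a), $\varepsilon\|e\|^2=o(1)\|e\|_h^2$, so the term $C\varepsilon\|e\|^2$ is absorbed.

Next, $\langle\tilde SUZ,\chi\rangle=A\operatorname{Cov}(Z,(S\chi)_+)$. With (A.10), this gives
$$\operatorname{Var}(S\chi)_+\le C\|\chi\|_h^2,\qquad\|\tilde SUZ\|_*^2\le C\operatorname{Var}Z.\tag{A.12}$$
Furthermore $|\langle e-\tilde Se,\chi\rangle|\le\sum_j\mathcal E_j(f_je_j)^{1/2}\mathcal E_j(\chi_j)^{1/2}$. These bounds give $\|G-e\|_*\le C\|e\|_h$.

Since $\|z\|_h\le C\|z\|\le C\|z\|_*$ for every $z\in H$, it follows that $\|G\|_h\le C\|e\|_h$. Expanding $\|G+z\|^2$ and using $\langle G,z\rangle\le\|G\|_h\|z\|_*$ proves (b).

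(c) Given $\eta>0$, choose a cosine polynomial $\tilde f$ with $\|f'-\tilde f'\|_2\le\eta$. Then $\mathcal E(f-\tilde f)\le Ch^2\eta^2$ and $\|\tilde f-S\tilde f\|_2\le C_\eta h^2$. Hence $\|b\|_*\le C\eta h+C_\eta h^2\tau^{1/2}$, and so $\|b\|_*=o(\varepsilon^{1/2})$.

For $J=\Psi'(\delta)$ with $\delta$ as in (b),
$$\langle\varphi-J\varphi,\varphi\rangle\ge\tfrac12(\|\varphi\|^2-\|J\varphi\|^2)\ge c\|\varphi\|_h^2.\tag{A.13}$$
Thus $\|(\mathrm{Id}-J)^{-1}z\|_h\le C\|z\|_*$, and the same holds for the adjoint $J^\top$. The fixed-point equation is
$$\delta=\{\mathrm{Id}-\Psi'(0)\}^{-1}\{b-\tilde SU(\delta_1\delta_2)\}.$$
By (A.12), Lemma A.1(b) and part (a), $\|\tilde SU(\delta_1e_2)\|_*\le C\tau^{1/2}\|\delta\|_h\|e\|_h$. Since $\tau^{1/2}\|b\|_*\to0$, the contraction principle gives a solution with $\|\delta^*\|_h\le C\|b\|_*$. In particular $\|\delta^*\|\to0$.

Finally, $q-f=S(f\Phi(\delta^*))+Sf-f$. Lemma A.1(c) and (A.10) give $\mathcal E(f\Phi(\delta^*))=o(h^2)$. So (A.11) with $N=1$ gives uniform convergence. ∎

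Let $s^*$ and $\theta^*$ be the scale and shape of $q$. The next lemma determines the bias.

**Lemma A.3.** *We have $\Theta:=\sum_jE|\theta_j^*|=O(\varepsilon)$. Under the conditions of Theorem 3.4(ii), for every sequence $x_n\to u_1$,*
$$\varepsilon^{-1}(\Pi\theta^*)_1(x_n)\to\sum_j\int\psi_j^{u_1}d\gamma_j^S .$$

*Proof.* Write $\theta=\theta^*$ and $W=W_j[q]$. By Lemma A.2(c), $q$ is a pair of densities, so $0\le W\le1$, and $W=w_j\{1+o(1)\}$ uniformly. The operator $S(1-W)$ is compact on $L^2$ and strictly decreases the norm of every nonzero function. Its norm is therefore less than one. Define
$$R=W\sum_{i\ge0}\{S(1-W)\}^i .$$
This positive operator preserves integrals. It gives the final position of a particle that stops at $u$ with probability $W(u)$ and otherwise moves according to $S$.

We need two facts about uniformly bounded functions $\chi_n$. Transposes here refer to Lebesgue measure.

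- **(R1)** If $\chi_n(v_n)\to a$ for all $v_n\to v$, then the same holds for $R^\top\chi_n$ and $(RS)^\top\chi_n$.
- **(R2)** If $\chi_n\to\chi$ in measure, then $R^\top\chi_n$ and $(RS)^\top\chi_n$ also tend to $\chi$ in measure.

To travel a fixed distance, the particle must cross one of finitely many fixed intervals on which $W\ge c$. This takes at least $c/h$ steps, so its probability tends to zero uniformly in the starting point. This proves (R1), and (R2) for a fixed continuous function.

For the general case, $SW=\{\mathrm{Id}-S(1-W)\}1$ gives $RSW=W$. So $(RS)^\top$ is a contraction of $L^1(W)$, and we may approximate $\chi$ by continuous functions. Finally, $R^\top\chi=W\chi+(1-W)(RS)^\top\chi$. This proves (R2).

By (3.1), the equation $q=SM(q)$ reads
$$f_1\theta_1=S\big[(1-W)f_1\theta_1+As_2^*g_1\{E\theta_1\theta_2-(\Pi\theta)_1\}\big]+Sf_1-f_1 .$$
Solve for $f_1\theta_1$ and multiply by $W$. Using (3.1), $E\theta_j^2=o(\varepsilon)$ and $\|Sf-f\|_1=O(\varepsilon)$, we get, for both $j$,
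$$g_j\theta_j=-RS[g_j(\Pi\theta)_j]+A^{-1}R(Sf_j-f_j)+o(\varepsilon)\quad\text{in }L^1.\tag{A.14}$$
Let $\psi+\Pi\psi=\rho$ as in Theorem 3.1. Then, uniformly for $\|\rho\|_\infty\le C$,
$$\sum_jE\rho_j\theta_j=\sum_j\int\{\psi_j-(RS)^\top\psi_j\}\,g_j(\Pi\theta)_j+\frac1A\sum_j\int(R^\top\psi_j)(Sf_j-f_j)+o(\varepsilon).\tag{A.15}$$

*The bound.* If $\rho$ is continuous, then $\psi_j$ is continuous on $\{w_j>0\}$ by (A2). Write
$$g_1(\Pi\theta)_1=\int\pi(\cdot\mid y)\,g_2(y)\theta_2(y)\,dy .\tag{A.16}$$
The contribution of $\{w_2\ge w_0\}$ is uniformly $O(\Theta)$. The rest has $L^1$ norm at most $\Theta$ and is supported on the compact set $\{w_1\ge w_0\}$. By (R1), (R2) and (A.15), it follows that $\sum_jE\rho_j\theta_j=o(\Theta)+O(\varepsilon)$.

Suppose that $\Theta/\varepsilon\to\infty$ along a subsequence. Then the signed measures $g_j\theta_j/\Theta$ tend weakly to zero. Let $\omega:[0,1]\to[0,1]$ be continuous, equal to one on $\{w_2\ge w_0/2\}$ and to zero on $\{w_2\le w_0/4\}$. The map $y\mapsto\omega(y)\pi(\cdot\mid y)$ is continuous into $L^1$. So the part of (A.16) weighted by $\omega$ is $o(\Theta)$ in $L^1$.

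The remaining part is supported on $\{w_1\ge w_0\}$. Since the particle travels a vanishing distance, (A.14) gives $\int_{\{w_1<w_0/2\}}g_1|\theta_1|=o(\Theta)$. The same holds for $\theta_2$. Hence the remaining part of (A.16) is also $o(\Theta)$, and likewise for the other coordinate. Now (A.14) gives $\Theta=o(\Theta)$, a contradiction.

*The limit.* Apply (A.15) with $\rho=\rho^{x_n}$. These pairs are uniformly bounded and converge to $\rho^{u_1}$ in measure. By Theorem 3.1 and Lemma A.1(a), the same holds for $\psi^{x_n}$ and $\psi^{u_1}$. By (A2), $(\Pi\psi^{x_n})_j$ then converges locally uniformly on $\{w_j>0\}$.

Since $1_{\mathcal I}$ is constant near $(u_1,0)$ and near $(u_1,1)$, the functions $\rho_j^{x_n}$ satisfy the hypothesis of (R1) at both end points. Thus so does $\psi_j^{x_n}$ at each end point where $w_j>0$.

Consider an end point where $w_j=0$. By (A4) and (A.1), $(\Pi\psi^{x_n})_j$ near that point averages the other component near an end point of the first kind. So the hypothesis of (R1) holds there too, once end point values are defined as one-sided limits.

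The function $g_j(\Pi\theta)_j$ is $O(\varepsilon)$ in $L^1$. It is also uniformly $O(\varepsilon)$ on compact subsets of $(0,1)$, because all their points are regular. By (R1) and (R2), the first sum on the right of (A.15) is $o(\varepsilon)$.

For the second sum, Taylor expansion gives $\varepsilon^{-1}(Sf_j-f_j)=\frac12c_j^2\mu_2f_j''+o(1)$ uniformly on $[h,1-h]$. On the two boundary strips this function is $O(1/h)$. Its integrals over them tend to $\frac12c_j^2\mu_2f_j'(0)$ and $-\frac12c_j^2\mu_2f_j'(1)$. Applying (R1) and (R2) once more proves the limit. ∎

### A.6. The random iteration

Let $\mathbb P$ and $\mathbb E$ refer to the data and the simulations, and let $\mathbb E_k$ be conditional on the data and the first $k$ steps. Put $\delta^k=\hat f^{[k]}/f-1$, $e^k=\delta^k-\delta^*$ and $\zeta=(\hat g-Sg)/f$. Let $s^k$ and $\theta^k$ be the scale and shape of $\hat f^{[k]}$.

A simulated point has marginals $(1-W_j[\hat f^{[k]}])\hat f_j^{[k]}/(1-A_k)$, and $|n/(n+n_k)-A_k|\le1/n$. Therefore
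$$\delta^{k+1}=\Psi(\delta^k)+A_k\zeta+r^k+\xi^{k+1}.\tag{A.17}$$
The rounding error $r^k\in H$ satisfies $\|r^k\|_\infty\le C\varepsilon^2$, so $\|r^k\|_*^2\le C\tau\varepsilon^4$.

The term $\xi^{k+1}$ is zero if $L=\infty$. Otherwise it is a sum of $Ln_k$ conditionally independent, mean-zero elements of $H$, each of norm at most $Ch^{-1/2}/\{L(n+n_k)\}$. The squares of these bounds sum to at most $C\varepsilon^2$. Hoeffding's inequality and the bounded differences inequality give
$$\mathbb E_k\exp\langle\chi,\xi^{k+1}\rangle\le\exp(C\varepsilon^2\|\chi\|^2),\qquad\mathbb E_k\exp(c\|\xi^{k+1}\|^2/\varepsilon^2)\le2.\tag{A.18}$$
If $\|e^k\|\le\eta_0$, we also have
$$\mathbb E_k\langle\chi,\xi^{k+1}\rangle^2\le\frac2n\sum_j\int(S\chi_j)^2\hat f_j^{[k]}\le\frac2n\sum_j\int\chi_j^2\,S\hat f_j^{[k]}\le C\varepsilon^{9/4}\|\chi\|^2.\tag{A.19}$$

For the data term, $\mathbb E\int(\hat g_j-Sg_j)^2/Sg_j\le C\varepsilon^2$ and $\int(\chi_j^\circ)^2Sg_j\le2\operatorname{Var}\chi_j+C\mathcal E_j(\chi_j)$. By Cauchy–Schwarz these give the first of the bounds
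$$\mathbb E\|\zeta\|_*^2\le C\varepsilon^2,\qquad\mathbb E\langle\chi,\zeta\rangle^2\le C\|\chi\|_h^2/n.\tag{A.20}$$
The second, for non-random $\chi$, follows from (A.12).

For fixed $k$, (A.17) shows that $\hat f^{[k]}\to M^k(g)$ in $L^2$ in probability. By Theorem 3.1(ii), there is a fixed $k_0$ such that
$$\Omega_0=\{\|e^{k_0}\|\le\eta_0/2,\ \|\zeta\|_*\le C_0\varepsilon\}$$
has probability at least $1-C/C_0^2-o(1)$. From here on, constants may depend on $C_0$. Let $T$ be the first $k\ge k_0$ with $\|e^k\|>\eta_0$, and put $\Omega=\Omega_0\cap\{T>k_n\}$. We take $\eta_0$ small enough that $A_k\ge A/2$ for $k_0\le k<T$.

**Lemma A.4.** *We have $\mathbb P(\Omega_0\setminus\Omega)\to0$. Uniformly over $k_n/2\le k\le k_n$ and non-random $v\in H$ with $\|v\|_*\le1$,*
$$\mathbb E[\|e^k\|^2;\Omega]=o(\varepsilon),\qquad\mathbb E[\langle v,e^k\rangle^2;\Omega]=o(\varepsilon^2),\qquad\mathbb E[(s_j^k-s_j^{k-1})^2;\Omega]=o(\varepsilon^2).$$

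*Proof. Step 1: the iterates stay close.* Put $V_k=\|e^k\|^2$ and $\mu^k=e^{k+1}-\xi^{k+1}$. On $\Omega_0\cap\{k_0\le k<T\}$, Lemma A.2(b) gives
$$\|\mu^k\|^2\le V_k-c\|e^k\|_h^2+C\varepsilon^2.\tag{A.21}$$
By (A.18), Cauchy–Schwarz and Jensen's inequality,
$$\mathbb E_ke^{V_{k+1}/\varepsilon}\le\exp\{(1+C\varepsilon)\|\mu^k\|^2/\varepsilon+C\varepsilon\}\le\exp\{(1-c/\tau)V_k/\varepsilon+C\varepsilon\}\le e^{V_k/\varepsilon}+2 .$$
The second inequality uses Lemma A.2(a) and $\varepsilon\tau\to0$. For the third, distinguish whether or not $V_k$ exceeds a large multiple of $\tau\varepsilon^2$. Stopping at $T$ and using (3.3) gives
$$\mathbb P(\Omega_0,\ T\le k_n)\le\big(e^{\eta_0^2/(4\varepsilon)}+2k_n\big)e^{-\eta_0^2/\varepsilon}\to0.$$

*Step 2: linearisation.* Let $J=\Psi'(\delta^*)$, which is non-random and satisfies $\|J\|^2\le1-c/\tau$. Define $\bar e^{k_0}=0$ and
$$\bar e^{k+1}=J\bar e^k+A[q]\zeta+\xi^{k+1}1\{k<T\},\qquad d^k=e^k-\bar e^k .$$
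On $\Omega_0\cap\{k<T\}$ we have $d^{k+1}=Jd^k-\tilde SU(e_1^ke_2^k)+(A_k-A[q])\zeta+r^k$. Lemmas A.1(b) and A.2, with (A.12), give
$$\|d^{k+1}\|^2\le(1-c/\tau)\|d^k\|^2+C(V_k\|e^k\|_h^2+\varepsilon^2V_k+\tau\varepsilon^4).$$
From (A.18) and (A.21),
$$\mathbb E_kV_{k+1}^2\le V_k^2-cV_k\|e^k\|_h^2+C(\varepsilon^2V_k+\varepsilon^4).$$
Put $Q_k=\|d^k\|^2+C_1V_k^2$ with $C_1$ large. We have $V_k\le C\tau\|e^k\|_h^2$, and $\varepsilon^2V_k\le aV_k^2/\tau+\tau\varepsilon^4/a$ for every $a>0$. Taking $a$ small gives
$$\mathbb E_kQ_{k+1}\le(1-c/\tau)Q_k+C\tau\varepsilon^4.$$
By (3.3), for $k\ge k_n/3$,
$$\mathbb E[Q_k;\ \Omega_0,\ k\le T]\le C\tau^2\varepsilon^4=o(\varepsilon^2).\tag{A.22}$$
This proves the first assertion. It also lets us replace $e^k$ by $\bar e^k$ in the other two.

*Step 3: linear functionals.* Let $k\ge k_n/3$. The data contribute $A[q]\langle\chi,\zeta\rangle$ to $\langle v,\bar e^k\rangle$, where
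$$\chi=\{\mathrm{Id}-(J^\top)^{k-k_0}\}(\mathrm{Id}-J^\top)^{-1}v.$$
By (A.13), Lemma A.2(a) and (3.3), $\|\chi\|_h\le C$. By (A.20), this contribution has second moment $O(1/n)=o(\varepsilon^2)$.

The simulations contribute a sum of martingale differences. By (A.19), its variance is at most $C\varepsilon^{9/4}\sum_i\|(J^\top)^iv\|^2$. To bound the sum we use the theorem of Crouzeix (2007). For a bounded operator $J$ on a complex Hilbert space and a polynomial $P$, it states that
$$\|P(J)\|\le11.08\,\sup\{|P(\langle J\varphi,\varphi\rangle)|:\|\varphi\|=1\}.$$

In the complexification of $H$, Lemma A.2(b) shows that $z=\langle J\varphi,\varphi\rangle$, with $\|\varphi\|=1$, satisfies $|1-z|\le C\|\varphi\|_h^2\le C(1-|z|)$. Hence $\|(\mathrm{Id}-J)J^i\|\le C/(i+1)$. By (A.13), $\|J^i\varphi\|_h^2\le C\|\varphi\|^2/(i+1)$. By duality, $\|(J^\top)^iv\|^2\le C/(i+1)$.

Combining this with $\|J\|^2\le1-c/\tau$ gives $\|(J^\top)^iv\|^2\le Ce^{-ci/\tau}/(i+1)$. The sum is therefore $O(\log n)$, and the second assertion follows.

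For the third assertion, $s_j^{k+1}-s_j^k=E(e_j^{k+1}-e_j^k)$, and
$$\bar e^{k+1}-\bar e^k=(J-\mathrm{Id})\bar e^k+A[q]\zeta+\xi^{k+1}1\{k<T\}.$$
The functional $\varphi\mapsto E(J\varphi-\varphi)_j$ is bounded by $C\|\varphi\|_h$, so the preceding argument covers the first term. The other two are covered by (A.19) and (A.20). ∎

### A.7. Proof of Theorem 3.4

Since $C_0$ is arbitrary, Lemmas A.2(c) and A.4 give $\hat s_j\to1$ and $E\hat\theta_j^2=o_p(\varepsilon)$.

*Local expansion.* Write $x=u_1$, $w=w_1(x)$, $W_k=W_1[\hat f^{[k]}]$, $y^k=f_1\theta_1^k$ and $\lambda_k=s_1^k/s_1^{k+1}$. By (3.1) and (A.17),
$$y^{k+1}=\lambda_kS[(1-W_k)y^k]+z^{k+1},\tag{A.23}$$
where
$$z^{k+1}=\lambda_k\Big(S\big[s_2^kf_1w_1\{E\theta_1^k\theta_2^k-(\Pi\theta^k)_1\}\big]+Sf_1-f_1\Big)+\frac{f_1(A_k\zeta_1+r_1^k+\xi_1^{k+1})}{s_1^{k+1}}+(\lambda_k-1)f_1 .$$
We iterate (A.23) over the last $l=\lceil C_2\log n\rceil$ steps, with $C_2$ large. Only points within distance $(l+1)h$ of $x$ are involved.

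By Lemma A.4, we may shrink $\Omega$ by a set of vanishing probability so that $\|e^k\|\le\varepsilon^{1/4}$ during these steps. Then $s_j^k$, $\lambda_k$ and $A_k/A$ tend to one, and $W_k\to w$ at the points involved, all uniformly on $\Omega$. Put
$$\bar z^{k+1}=-f_1(x)\,w\,S(\Pi\theta^*)_1+Sf_1-f_1+f_1(A\zeta_1+\xi_1^{k+1}).$$
We claim that, uniformly over these steps and points $u$,
$$\mathbb E[|\bar z^{k+1}(u)|;\Omega]=O(\varepsilon),\qquad\mathbb E[|z^{k+1}(u)-\bar z^{k+1}(u)|;\Omega]=o(\varepsilon).\tag{A.24}$$

For the first bound, regularity of $x$ and Lemma A.3 give $(\Pi\theta^*)_1=O(\varepsilon)$ near $x$. Also $Sf_1-f_1=O(\varepsilon)$ there, and $\mathbb E\zeta_1(u)^2\le C\varepsilon^2$. When $\|e^k\|\le\varepsilon^{1/4}$,
$$\mathbb E_k\xi_1^{k+1}(u)^2\le C\varepsilon^2S\hat f_1^{[k]}(u)\le C\varepsilon^2(1+h^{-1/2}\|e^k\|)\le C\varepsilon^2.$$

For the second bound, write
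$$s_2^k(\Pi\theta^k)_1=s_2^*(\Pi\theta^*)_1+(\Pi(e^k)^\circ)_1.$$
By regularity, $|(\Pi\varphi^\circ)_1(u)|\le C\|\varphi\|_h$. Lemmas A.2(c) and A.4 therefore show that the last term, $E\theta_1^k\theta_2^k$ and $\lambda_k-1$ are all $o(\varepsilon)$ in mean on $\Omega$. This proves (A.24).

The initial value in the iteration is $O(1/h)$, so it contributes $o(\varepsilon)$ if $C_2$ is large. The kernel of a product of $i$ operators $\lambda_kS(1-W_k)$, started at $x$, differs from that of $(1-w)^iS^i$ by at most $o(1)\,i(1-w/2)^{i-1}S^i$. By (A.24),
$$\hat\theta_1(x)=\varepsilon\beta_{n,1}+\frac1{f_1(x)}\sum_{i=0}^{l-1}(1-w)^iS^i\big[f_1(A\zeta_1+\xi_1^{k_n-i})\big](x)+o_p(\varepsilon),\tag{A.25}$$
where
$$\beta_{n,1}=\frac{c_1^2\mu_2f_1''(x)}{2Ag_1(x)}-\frac w\varepsilon\sum_{i=0}^{l-1}(1-w)^iS^{i+1}(\Pi\theta^*)_1(x).$$
Lemma A.3 shows that $\beta_{n,1}$ is bounded, and it proves (ii).

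*Limit law.* The terms in (A.25) have expected absolute value $O(\varepsilon(1-w)^i)$ on $\Omega$. It is thus enough to treat a fixed number of terms and then let that number grow. For fixed $i\ge1$ and large $n$, $S^i(x,\cdot)=(K^{*i})_h(x-\cdot)$.

The data part is a centred kernel estimator. Its kernel tends to $K_{[w]}/g_1(x)$ as the number of terms grows. After division by $\varepsilon$, it is asymptotically normal, and the limiting variance tends to $\|K_{[w]}\|_2^2/\{c_1g_1(x)\}$.

For the simulation part we may assume $A<1$ and $L<\infty$, since it vanishes otherwise. Given the past, $S^{i-1}[f_1\xi_1^{k+1}](x)$ is a sum of independent mean-zero terms bounded by $C\varepsilon^2$. Its conditional variance is
$$\frac{n_k}{L(n+n_k)^2}\int(K^{*i})_h(x-u)^2\,\frac{\{1-W_k(u)\}\hat f_1^{[k]}(u)}{1-A_k}\,du+O_p(1/n).$$
Here $\hat f^{[k]}=q+fe^k$, with $q\to f$ uniformly and $\|e^k\|=o_p(h)$. After division by $\varepsilon^2f_1(x)^2$, the variance therefore converges in probability to
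$$\frac{w(1-w)\|K^{*i}\|_2^2}{Lc_1g_1(x)} .$$

The second coordinate has the same expansion. The covariances between the coordinates are $O_p(1/n)=o_p(\varepsilon^2)$, both for the data and, conditionally, for each simulation step. By Lindeberg's theorem, the bivariate conditional characteristic function of each normalised step converges in probability to a non-random Gaussian one.

Successive conditioning now shows that the steps and the data part are asymptotically independent. Adding the simulation variances, with weights $(1-w)^{2(i-1)}$, to the data variance gives (3.4). This proves (i).

For (iii), $\tau$ is bounded, so $|E\varphi_j|\le C\|\varphi\|_h$ on $H$. Lemma A.4 gives $\hat s_j=s_j^*+o_p(\varepsilon)$. Lemma A.3 gives $1/s_j^*-1=\int\theta_j^*f_j=O(\varepsilon)$. Thus the scale factor changes only the centring. ∎
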